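# A short derivation of the replica-symmetric complexity of equilibria in non-reciprocal random systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\gg1$ degrees of freedom that relax at a common rate and are coupled by an isotropic Gaussian force of tunable reciprocity. Lacroix-A-Chez-Toine, Le Doussal and Ros computed the typical number of equilibria of this system, resolved by instability index, under the replica-symmetric ansatz. We obtain their formulas from the same ansatz by a shorter route. Treating the force and its divergence as one Gaussian vector reduces the replica calculation to two scalar linear equations and one stationarity condition. Every step at integer replica number is proved, including the asymptotics of the Jacobian determinants. That the zero-replica limit gives the true quenched complexity remains an assumption, as in the original work. Without any ansatz, we prove that in the complex phase the total quenched complexity is strictly below the annealed one whenever the reciprocity is nonzero.

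---

Large systems with random, asymmetric interactions have served as models of ecosystems and neural circuits since the work of May [2]. Once the interactions are nonlinear and strong, their equilibria can be exponentially numerous. The mean number may then be carried by rare samples, and has to be distinguished from the number found in a typical sample.

For the model of Fyodorov and Khoruzhenko, the mean was studied in [3–5]. The typical number was recently computed by Lacroix-A-Chez-Toine, Le Doussal and Ros [1], using the replicated Kac–Rice method [6] and a replica-symmetric (RS) ansatz. Their answer is compact, but the calculation is long. It conditions $n$ Jacobians on $n$ force vectors, which requires inverting the force covariance on two invariant families of vectors, the second of size $3n$.

Here we reverse the order of conditioning and fix the traceless parts of the Jacobians first. Their spectra are too rigid to be affected by the other constraints, so the conditional law of a Jacobian is never computed. What remains is the Gaussian density of the forces and divergences at one point. The replica calculation then fits on a page, given in Materials and Methods. The Supplementary Information (SI) supplies the error bounds, which [1] treats heuristically.

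## Equilibria and their complexities

Consider the dynamics
$$
\partial_t\mathbf x=-\mu\mathbf x+\mathbf F(\mathbf x),\qquad \mathbf x\in\mathbb R^N. \tag{1}
$$
The index $k$ of an equilibrium is the number of eigenvalues of its Jacobian with positive real part. Let $\mathcal N$ be the number of equilibria. The total annealed and quenched complexities are
$$
\Sigma_{\rm tot}=\lim_{N\to\infty}\frac{\ln\langle\mathcal N\rangle}{N},\qquad
\Xi_{\rm tot}=\lim_{N\to\infty}\frac{\langle\ln(1+\mathcal N)\rangle}{N}. \tag{2}
$$
Counting only equilibria with $k/N\approx\kappa$ defines $\Sigma(\kappa)$ and $\Xi(\kappa)$. As in [1], the index is resolved only on the scale $N$.

## Model and earlier results

The force is
$$
F_i=-\partial_iV+\frac1{\sqrt N}\sum_j\partial_jA_{ij}, \tag{3}
$$
with $A$ antisymmetric. The fields $V$ and $A_{ij}$, $i<j$, are independent centred Gaussian fields with covariances $\Gamma_V(|\mathbf x-\mathbf x'|^2)$ and $\Gamma_A(|\mathbf x-\mathbf x'|^2)$. Each covariance is a mixture $\int_0^\infty e^{-\lambda|\mathbf x-\mathbf x'|^2}d\sigma(\lambda)$, where $\sigma$ is a finite positive measure with finite fourth moment. We do not require $\Gamma_V$ and $\Gamma_A$ to be proportional.

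The relevant regime is $\mu\propto\sqrt N$, and we choose units in which $\mu=\sqrt N$. With $\Gamma=\Gamma_V+\Gamma_A$, the disorder strength and the reciprocity are
$$
\gamma=4\Gamma''(0),\qquad \tau=\Gamma_V''(0)/\Gamma''(0). \tag{4}
$$
We parametrize the index by $z\in[-1,1]$, or equivalently by $\xi$:
$$
\kappa=\frac{\arccos z-z\sqrt{1-z^2}}{\pi},\qquad \xi=1-\sqrt\gamma\,(1+\tau)z. \tag{5}
$$
For $\gamma>1$ the annealed complexities are [3,4]
$$
\Sigma_{\rm tot}=\frac12\Big(\frac1\gamma-1+\ln\gamma\Big),\qquad
\Sigma(\kappa)=\Sigma_{\rm tot}-\frac{(\xi+\tau)^2}{2\gamma\tau(1+\tau)}, \tag{6}
$$
the second for $\tau>0$. For $\gamma\le1$ one has $\Sigma_{\rm tot}=0$, so $\Xi_{\rm tot}=0$ by Jensen's inequality. From now on $\gamma>1$.

## The replica-symmetric count

Fix an integer $n\ge1$ and a positive definite $n\times n$ matrix $Q$. Count the ordered $n$-tuples of equilibria satisfying $|\mathbf x_a\cdot\mathbf x_b-Q_{ab}|<\delta$ and $|k_a/N-\kappa|<\delta$. Let $\Phi_n$ be the exponential growth rate of the mean of this count, with $N\to\infty$ followed by $\delta\to0$. Existence of $\Phi_n$ means that the upper and lower limits in $N$ give the same result.

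The RS prescription of [1] has three steps:

1. Compute $\Phi_n$ for $Q_{ab}=q+\Delta\delta_{ab}$.
2. Use the resulting expression for real $n$, and form $\lim_{n\to0}\Phi_n/n$.
3. Take the stationary value in $q\in\mathbb R$ and $\Delta>0$.

Call the result $\hat\Xi(\kappa)$, extended to $\kappa=0,1$ by continuity. The **RS ansatz** is the assumption that $\Xi(\kappa)=\hat\Xi(\kappa)$ wherever $\hat\Xi(\kappa)\ge0$, and that $\Xi_{\rm tot}=\max_\kappa\hat\Xi(\kappa)$.

Let $\mathcal Q$ be the unique positive solution of the first equation below and, for $\tau>0$, define $v\in(0,1)$ by the second:
$$
\gamma=\frac{\mathcal Q\,\Gamma''(0)}{\Gamma'(\mathcal Q)-\Gamma'(0)},\qquad v=\frac{\Gamma_V''(\mathcal Q)}{\Gamma_V''(0)}. \tag{7}
$$

**Theorem 1.** *Let $\gamma>1$ and $0<\tau\le1$. For every $0<\kappa<1$, every integer $n\ge1$ and every positive definite RS matrix $Q$, the rate $\Phi_n$ exists and is given by (17) below. The RS prescription has exactly one stationary point. It satisfies $2\Delta=\mathcal Q$, and its value is*
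$$
\hat\Xi(\kappa)=\Sigma(\kappa)-\frac{v\,[1+\gamma\tau-\sqrt\gamma(1+\tau)z]^2}{2\gamma\tau(1-v)}. \tag{8}
$$
*The maximum over $\kappa$ and the value of $z$ that attains it are*
$$
\max_\kappa\hat\Xi(\kappa)=\Sigma_{\rm tot}-\frac{\tau v(\gamma-1)^2}{2\gamma(1+\tau v)},\qquad
z_q=\frac{1+\gamma\tau v}{\sqrt\gamma(1+\tau v)}. \tag{9}
$$
*Under the RS ansatz, (9) therefore gives $\Xi_{\rm tot}$, and (8) gives $\Xi(\kappa)$ wherever it is non-negative.*

These are Eqs. (18), (12) and (19) of [1]. Expanding (8) shows that $-2\tau(1-v)\hat\Xi(\kappa)$ equals
$$
v(\sqrt\gamma-z)^2\tau^2+\Big[(1+v)(1+z^2)-(1-v)\ln\gamma-\frac{2z(1+\gamma v)}{\sqrt\gamma}\Big]\tau+\Big(z-\frac1{\sqrt\gamma}\Big)^2. \tag{10}
$$
When $\Gamma_V=\tau\Gamma$ with $\Gamma$ fixed, $v$ does not depend on $\tau$. The roots of the quadratic (10) are then the boundaries $\tau_\pm$ of [1].

The strict gap in (9) does not depend on the ansatz.

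**Theorem 2.** *If $\gamma>1$ and $0<\tau\le1$, then $\limsup_{N}N^{-1}\langle\ln(1+\mathcal N)\rangle<\Sigma_{\rm tot}$.*

### Divergence-free field

For $\tau=0$, only the index with $z=1/\sqrt\gamma$ occurs, and every other index has $\Phi_n=-\infty$. At this index we prove, for every positive definite $Q$,
$$
\Phi_n=n\Sigma_{\rm tot}+\sum_{j=1}^n h(\lambda_j),\qquad h(y)=\tfrac12(1+\ln y-y). \tag{11}
$$
Here the $\lambda_j$ are the eigenvalues of $\mathsf K^{-1}Q$, with $\mathsf K_{ab}=-2\Gamma'(Q_{aa}+Q_{bb}-2Q_{ab})$. The RS prescription returns $\Sigma_{\rm tot}$, which is (9) at $\tau=0$. Since $h\le0$, no other $Q$ gives a rate above $n\Sigma_{\rm tot}$.

## Discussion

Equation (8) subtracts two squares from $\Sigma_{\rm tot}$. The annealed one is centred at $\xi=-\tau$. The second is centred at $\xi=-\gamma\tau$ and comes from correlations between equilibria. The two centres merge only when $\gamma=1$ or $\tau=0$, and the gap in (9) is the cost of a compromise between them. The same combination $\xi+\gamma\tau$ drives the proof of Theorem 2.

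Several ingredients are taken from earlier work. The RS formulas and the observation that the divergence controls the index are in [1]. The joint covariance of forces and divergences, with its dual variables, also appears in the stability analysis of [1, Sec. S2]. There the RS value is recovered from five saddle-point equations, after the conditional Jacobians have been analysed. Our changes are to solve the linear system directly at every $n$ and to avoid that analysis.

Rigorous determinant estimates for other non-gradient models are due to Kivimae [7] and Touboul [8]. Averaging over a spectral shift to smooth the logarithm is a standard random-matrix device. The proof of Theorem 2 uses Morita's idea of annealing under a constraint [9].

We do not prove the RS ansatz, and we do not revisit the replicon or variance calculations of [1]. The extension to unequal relaxation rates needs one further assumption and is described in Sec. S4.

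## Materials and Methods

### The replicated Kac–Rice formula

Put $\mathbf G=\mathbf F/\mu$, so that equilibria solve $\mathbf G(\mathbf x)=\mathbf x$. Let $\xi(\mathbf x)=N^{-1}\operatorname{div}\mathbf G(\mathbf x)$, and define
$$
K=-2\Gamma',\qquad R=4\Gamma_V'',\qquad R(0)=\gamma\tau .
$$
Differentiating the covariances gives, for $\mathbf d=\mathbf x-\mathbf x'$,
$$
N\langle G_i(\mathbf x)G_j(\mathbf x')\rangle=K\delta_{ij}-R\,d_id_j,\qquad
N\langle\mathbf G(\mathbf x)\xi(\mathbf x')\rangle=R\,\mathbf d,\qquad
N\langle\xi(\mathbf x)\xi(\mathbf x')\rangle=R. \tag{12}
$$
The coefficients are evaluated at $|\mathbf d|^2$ and carry corrections $O(1/N)$.

Let $\mathcal C/N$ be the covariance of $Y=(\mathbf G(\mathbf x_a),\xi(\mathbf x_a))_{a\le n}$ given by (12). Write $K_{ab}$ and $R_{ab}$ for the values at $|\mathbf x_a-\mathbf x_b|^2$. Then $\mathcal C$ maps $(\mathbf p_a,\beta_a)_a$ to
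$$
\Big(\sum_b\big[K_{ab}\mathbf p_b+R_{ab}B_{ab}(\mathbf x_a-\mathbf x_b)\big],\ \sum_bR_{ab}B_{ab}\Big)_a,\qquad
B_{ab}=\beta_b-(\mathbf x_a-\mathbf x_b)\cdot\mathbf p_b. \tag{13}
$$

Let $\rho$ be the uniform law on the ellipse with semi-axes $\sqrt\gamma(1\pm\tau)$, or the limiting semicircle law if $\tau=1$. Its mass in the half-plane $\operatorname{Re}\zeta>1-\xi$ is the $\kappa$ of (5). Its logarithmic potential satisfies [10, Lemma 2.1], [11]
$$
\phi(\xi):=\int\ln|\zeta+\xi-1|\,d\rho(\zeta)\le\frac{\ln\gamma-1}{2}+\frac{(1-\xi)^2}{2\gamma(1+\tau)}, \tag{14}
$$
with equality for $|z|\le1$. In that range $\phi(\xi)-\xi^2/(2\gamma\tau)=\Sigma(\kappa)$.

**Proposition.** *Let $\tau>0$, $\xi\in\mathbb R$, and let $Q$ be positive definite. The mean number of $n$-tuples of equilibria with overlaps near $Q$ and all $\xi(\mathbf x_a)$ near $\xi$ has rate*
$$
\Phi_n=\tfrac12\big[n+\ln\det Q-\ln\det\mathsf K-\mathsf Y\cdot\mathcal C^{-1}\mathsf Y\big]+n\phi(\xi),\qquad \mathsf Y=(\mathbf x_a,\xi)_a. \tag{15}
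$$
*If $|z|<1$, the same rate results from constraining the indices to be near $\kappa N$ instead of constraining the divergences. For $\tau=0$, (15) holds with $\xi=0$ and with the divergences omitted from $\mathsf Y$ and $\mathcal C$.*

The bracket is a volume times a Gaussian density, and $n\phi$ comes from the determinants. The proof is in Secs. S1 and S2. For $\tau=0$ the quadratic form is $\operatorname{Tr}\mathsf K^{-1}Q$ and $\phi(0)=\Sigma_{\rm tot}$, which gives (11).

### Inverting the covariance

Take $Q_{ab}=q+\Delta\delta_{ab}$, so that the points form a regular simplex with squared edge $2\Delta$. Write $\mathbf x_a=\bar{\mathbf x}+\mathbf u_a$, with $\bar{\mathbf x}$ the barycentre. Then
$$
\bar{\mathbf x}\cdot\mathbf u_a=0,\qquad \mathbf u_a\cdot\mathbf u_b=\Delta(\delta_{ab}-1/n),\qquad n|\bar{\mathbf x}|^2=\Delta+nq.
$$
Set $K_*=K(2\Delta)$, $s=K(0)-K_*$ and $r=R(2\Delta)$. The matrix $\mathsf K^{-1}Q$ has a simple eigenvalue $y_n$ and an eigenvalue $y$ of multiplicity $n-1$, where
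$$
y_n=\frac{\Delta+nq}{s+nK_*},\qquad y=\frac\Delta s .
$$

To solve $\mathcal C(\mathbf p,\beta)=\mathsf Y$, try
$$
\mathbf p_a=\frac{\bar{\mathbf x}}{s+nK_*}+\alpha\,\mathbf u_a,\qquad \beta_a=\beta .
$$
All off-diagonal $B_{ab}$ then equal $B=\beta+\alpha\Delta$, while $B_{aa}=\beta$. Since $\sum_b(\mathbf x_a-\mathbf x_b)=n\mathbf u_a$, the whole system (13) reduces to
$$
s\alpha+nrB=1,\qquad \gamma\tau\beta+(n-1)rB=\xi. \tag{16}
$$
The first equation gives $B=(\beta+y)/(1+nry)$. The second then gives
$$
\beta=\frac{\xi+r_ny}{\gamma\tau-r_n},\qquad\text{where}\quad r_n=\frac{(1-n)r}{1+nry}.
$$
Using $\alpha\Delta=y(1-nrB)$, we find
$$
\mathsf Y\cdot\mathcal C^{-1}\mathsf Y=y_n+(n-1)\alpha\Delta+n\beta\xi
=y_n+(n-1)y+n\big[r_ny(\beta+y)+\beta\xi\big].
$$
Substitution in (15) yields
$$
\boxed{\ \Phi_n=h(y_n)+(n-1)h(y)+n\Big[\phi(\xi)-\frac{r_ny^2}{2}-\frac{(\xi+r_ny)^2}{2(\gamma\tau-r_n)}\Big].\ } \tag{17}
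$$

### The limit of zero replicas

At $n=0$ we have $y_n=y$ and $r_n=r$. Hence
$$
\lim_{n\to0}\frac{\Phi_n}{n}=h(y)+h'(y)\frac{q-yK_*}{s}+\phi(\xi)-\frac{ry^2}2-\frac{(\xi+ry)^2}{2(\gamma\tau-r)}. \tag{18}
$$
This is affine in $q$. Stationarity in $q$ forces $h'(y)=0$, that is, $y=1$, or $\Delta=s(\Delta)$. This is (7) with $\mathcal Q=2\Delta$.

The function $s(\Delta)$ is bounded and strictly concave, with $s(0)=0$ and $s'(0)=\gamma>1$. So there is exactly one positive root, and $s'<1$ there. It follows that $dy/d\Delta\neq0$ at the root. Stationarity in $\Delta$ is therefore a nondegenerate linear equation for $q$. We need not solve it, because $q$ has dropped out of the value.

Since $h(1)=0$ and $r=\gamma\tau v$,
$$
\hat\Xi=\phi(\xi)-\frac r2-\frac{(\xi+r)^2}{2(\gamma\tau-r)}
=\Sigma_{\rm tot}-\frac1{2\gamma\tau}\Big[\frac{(\xi+\tau)^2}{1+\tau}+\frac{v(\xi+\gamma\tau)^2}{1-v}\Big]. \tag{19}
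$$
This is (8). The minimum of the bracket is $\tau^2v(\gamma-1)^2/(1+\tau v)$, attained at $z=z_q$. As $\gamma\tau v=r\le s'(\Delta)<1$,
$$
\sqrt\gamma(1+\tau v)-(1+\gamma\tau v)=(\sqrt\gamma-1)(1-\sqrt\gamma\,\tau v)>0 .
$$
Thus $0<z_q<1$, and (9) follows. This proves Theorem 1. ∎

Divergences with $|z|>1$ also correspond to $\kappa=0$ or $1$. By (14) and the concavity of (19), they give smaller values than $z=\pm1$, in agreement with the endpoint convention. For $\tau=0$, (18) holds with its last three terms replaced by $\Sigma_{\rm tot}$, which is then its stationary value.

---

# Supplementary Information

## S1. Proof of the Proposition for $\tau>0$

The constants $c,C>0$ do not depend on $N$ and are uniform for overlaps in a compact neighbourhood of $Q$. Let $Z_a=\nabla\mathbf G(\mathbf x_a)-\xi(\mathbf x_a)I$ be the traceless part of the Jacobian, and let $Z=(Z_a)_a$.

### S1.1 The forces stay random when $Z$ is fixed

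*The covariance of $Y$, and its covariance given $Z$, lie between $c/N$ and $C/N$.*

The upper bound follows from (12). For the lower bound, we construct a deformation of the potential that moves $Y$ and leaves $Z$ unchanged. Let $P(u)=10u^3-15u^4+6u^5$, and put
$$
\chi_b(\mathbf x)=\prod_{a\ne b}P\Big(\frac{(\mathbf x-\mathbf x_a)\cdot(\mathbf x_b-\mathbf x_a)}{|\mathbf x_b-\mathbf x_a|^2}\Big).
$$
Then $\chi_b=\delta_{ab}+O(|\mathbf x-\mathbf x_a|^3)$ near each $\mathbf x_a$. Given $\mathsf e=(\mathbf g_b,t_b)_b$, and writing $\mathbf w_b=\mathbf x-\mathbf x_b$, define
$$
U=\sqrt N\sum_b\chi_b\,e^{-\lambda|\mathbf w_b|^2}\Big(\frac{t_b}{2\lambda}-\mathbf g_b\cdot\mathbf w_b\Big). \tag{S1}
$$
Adding $U$ to $V$ changes $\mathbf G$ by $\mathbf g_b+t_b\mathbf w_b+O(|\mathbf w_b|^2)$ near $\mathbf x_b$. It therefore shifts $Y$ by $\mathsf e$ and fixes $Z$.

Consider first the kernel $e^{-\lambda|\mathbf x-\mathbf x'|^2}$. Expanding it in monomials shows that $e^{-\lambda|\mathbf w|^2}\sum_\alpha c_\alpha\mathbf w^\alpha$ has squared Cameron–Martin norm $\sum_\alpha c_\alpha^2\,\alpha!/(2\lambda)^{|\alpha|}$. In suitable coordinates, $\chi_b$ is a polynomial in $n$ variables with bounded degree and coefficients. Hence $\|U\|^2\le CN|\mathsf e|^2$.

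For a mixture of kernels, average (S1) over a compact interval of $\lambda>0$ with positive $\sigma_V$-mass. The shifts of $Y$ and $Z$ are unchanged, and so is the bound, up to a constant.

Now let $\Lambda=\mathsf e\cdot Y+L(Z)$, with $L$ any linear function. By Cauchy–Schwarz,
$$
\operatorname{Var}\Lambda\ge\frac{\Lambda(U)^2}{\|U\|^2}\ge\frac{c|\mathsf e|^2}{N}.
$$
Minimizing over $L$ proves the claim.

### S1.2 Rigidity of the spectra

We use the following known fact. Let $X$ be real Gaussian, centred, with $N\langle X_{ij}X_{kl}\rangle=\gamma(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk})$. Its empirical spectral measure lies outside any given weak neighbourhood of $\rho$ with probability at most $e^{-cN^2}$ for large $N$. See [12] for $\tau=1$, [13] for $\tau=0$, and [4] and [14, Theorem 6.1] for intermediate $\tau$.

Differentiating (3) gives the exact covariance
$$
N\langle\partial_jG_i\,\partial_lG_k\rangle=\gamma\Big(1+\frac{1-\tau}N\Big)\delta_{ik}\delta_{jl}+\gamma\Big(\tau-\frac{1-\tau}N\Big)(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}).
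$$
So $Z_a$ is distributed as the traceless part of $X$, with its antisymmetric part multiplied by $\sqrt{1+2/N}$. Such a factor is harmless, by the following observation.

> (∗) Multiplying a centred Gaussian vector of dimension $D\le N^2$ by $\theta=1+O(1/N)$ changes its law by a density with squared $L^2$ norm $[1-(\theta^2-1)^2]^{-D/2}=O(1)$.

Except with probability $e^{-cN^2}$, the number $|\operatorname{Tr}X|/N$ is smaller than a given constant and $\|X\|_{\rm HS}^2\le2\gamma N$. The latter bound controls the second moment of the spectrum.

Call $Z$ *regular* if the spectral measure of each $Z_a$ is within Wasserstein-1 distance $\epsilon$ of $\rho$. The preceding remarks give
$$
\mathbb P(Z\text{ is irregular})\le e^{-c_\epsilon N^2}. \tag{S2}
$$

Write $D_a(t)=|\det(Z_a+(t-1)I)|$. For regular $Z$ the following hold, with errors $o_\epsilon(1)$ that vanish as $\epsilon\to0$.

* **(i)** Uniformly in $t\in\mathbb R$, the fraction of eigenvalues of $Z_a+(t-1)I$ with positive real part is $\rho(\operatorname{Re}\zeta>1-t)+o_\epsilon(1)$. This holds because $\operatorname{Re}\zeta$ has a bounded density under $\rho$.
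* **(ii)** Uniformly in $t\in\mathbb R$, $N^{-1}\ln D_a(t)\le\phi(t)+o_\epsilon(1)$. To see this, replace $\ln|\cdot|$ by $\ln\max(|\cdot|,\sqrt\epsilon)$. This function is $\epsilon^{-1/2}$-Lipschitz, and the replacement raises $\phi$ by $O(\sqrt\epsilon)$.
* **(iii)** For fixed $\delta$, the averages of $N^{-1}\ln D_a$ and of $\phi$ over $[\xi-\delta,\xi+\delta]$ differ by $o_\epsilon(1)$. Indeed, the average of $\ln|\zeta+t-1|$ over this interval is uniformly continuous in $\zeta$.

### S1.3 Volume, density and determinants

The moment assumption makes $\mathbf G$ almost surely $C^2$. By Sec. S1.1, its values at the $n$ points are jointly nondegenerate. The weighted Kac–Rice formula [15, Theorems 6.2 and 6.4, Proposition 6.5] therefore expresses the mean count as
$$
\int d\mathbf x_1\cdots d\mathbf x_n\int_Tdt\ \Big\langle p(\mathbf x,t\,|\,Z)\prod_aD_a(t_a)\Big\rangle. \tag{S3}
$$
Here $T=[\xi-\delta,\xi+\delta]^n$, the points range over the overlap window, and $p(\cdot\,|\,Z)$ is the density of $Y$ given $Z$. Its average is the unconditional density $p$.

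*Volume and density.* By the Wishart formula, the volume at overlap $Q$ is
$$
(2\pi e/N)^{nN/2}(\det Q)^{N/2}e^{o(N)}.
$$
Each of the $N-n$ directions orthogonal to the points contributes an independent block $(\mathsf K+O(1/N))/N$ to the covariance of $Y$. The remaining block has fixed dimension and is nondegenerate. Thus
$$
p(\mathsf Y)=(N/2\pi)^{nN/2}(\det\mathsf K)^{-N/2}\exp\big(-\tfrac N2\,\mathsf Y\cdot\mathcal C^{-1}\mathsf Y+o(N)\big).
$$
The product gives the bracket in (15), which is continuous in the overlaps and divergences.

*Irregular matrices are negligible.* Let $\bar t$ be the conditional mean of $(\xi(\mathbf x_a))_a$ given $Z$. Section S1.1 and the arithmetic–geometric mean inequality give
$$
p(\mathbf x,t\,|\,Z)\le N^{nN/2}e^{CN-cN|t-\bar t|^2},\qquad
D_a(t_a)\le\big(1+|t_a|+\|Z_a\|_{\rm HS}/\sqrt N\big)^N. \tag{S4}
$$
The integral over all $t\in\mathbb R^n$ is therefore at most
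$$
N^{nN/2}e^{CN}\big(1+|\bar t|+\|Z\|_{\rm HS}/\sqrt N\big)^{nN}.
$$
The quantity in parentheses has bounded mean and is an $O(N^{-1/2})$-Lipschitz function of a standard Gaussian vector. Its $nN$-th power thus has $L^2$ norm at most $e^{CN}$.

By (S2) and Cauchy–Schwarz, the mean number of irregular tuples is at most $e^{CN-c_\epsilon N^2/2}$, whatever their divergences. Together with (i), this shows that index windows and divergence windows are interchangeable when $|z|<1$. Also, by (S2) and (S4), restricting to regular $Z$ changes $\langle p(\mathsf Y|Z)\rangle$ only by a factor $1-o(1)$.

*Upper bound.* For regular $Z$, insert (ii) in (S3) and average over $Z$.

*Lower bound.* By Sec. S1.1, $\ln p(\mathbf x,t\,|\,Z)$ is quadratic in $t$, with Hessian bounded by $CN$. Its average over the cube $T$ is therefore at least its central value minus $C\delta^2N$. For regular $Z$, Jensen's inequality and (iii) give
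$$
\int_Tp(\mathbf x,t\,|\,Z)\prod_aD_a(t_a)\,dt\ \ge\ (2\delta)^n\,p(\mathsf Y|Z)\,e^{N[n\phi(\xi)-o_\delta(1)-o_\epsilon(1)]}.
$$
Average over regular $Z$. Then let $N\to\infty$, $\epsilon\to0$ and $\delta\to0$, in that order. The two bounds agree with (15). ∎

## S2. The Proposition for $\tau=0$

Now $\xi(\mathbf x)\equiv0$ and $Y=(\mathbf G(\mathbf x_a))_a$. Write $(\mathbf a\wedge\mathbf b)_{ij}=a_ib_j-a_jb_i$. In Sec. S1.1, replace (S1) by the deformation
$$
\frac N{N-1}\sum_b\chi_b\,e^{-\lambda|\mathbf w_b|^2}\,\mathbf g_b\wedge\mathbf w_b
$$
of $A$. It shifts $\mathbf G(\mathbf x_b)$ by $\mathbf g_b$, fixes $Z$, and obeys the same norm bound. The upper bound and the statement about the index follow as before, with $t=0$.

For the lower bound there is no shift to average over. It suffices to show, for each $a$, that conditionally on $Y=(\mathbf x_b)_b$,
$$
D_a(0)\ge e^{N\Sigma_{\rm tot}-o(N)}\quad\text{with probability }1-o(1). \tag{S5}
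$$

Choose a $2n$-dimensional subspace $E$ containing the points. The compression of $Z_a-I$ to $E^\perp$ is $W-\theta I$, with $W$ traceless and
$$
\theta=1+\frac{\operatorname{Tr}_EZ_a}{N-2n}.
$$
By invariance under the orthogonal group of $E^\perp$, the matrix $W$ is independent of $(Y,\theta)$. The variable $\operatorname{Tr}_EZ_a$ has variance $O(1/N)$, and the conditioning shifts its mean by $O(1)$. So $\theta=1+O(1/N)$ in probability.

Tao and Vu [16] prove that an $N\times N$ matrix $X$ with independent real $\mathcal N(0,1/N)$ entries satisfies
$$
N^{-1}\ln|\det(X-wI)|\to\tfrac12(w^2-1)
$$
in probability, for each $0<w<1$. Since $W-\theta I=\theta(W/\theta-I)$, a shift of order $1/N$ amounts to rescaling the traceless part by $1+O(1/N)$. The same applies to the shift $N^{-1}\operatorname{Tr}X$. Taking $w=\gamma^{-1/2}$ and using (∗), we obtain $|\det(W-\theta I)|=e^{N\Sigma_{\rm tot}+o(N)}$ in probability.

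It remains to restore the block on $E$. Let $\Omega$ be $\operatorname{diag}(I_n,-I_n)$ on $E$ and zero on $E^\perp$. The deformation $\chi_a\,e^{-\lambda|\mathbf w_a|^2}\,(\Omega\mathbf w_a)\wedge\mathbf w_a$ of $A$, averaged over $\lambda$ as before, has norm $O(\sqrt N)$. It fixes $Y$ and adds $\Omega$ to $Z_a$.

Split off the component of $A$ along this deformation. This gives $Z_a=Z_a'+\eta\Omega$, where $\eta$ is Gaussian, has variance at least $c/N$, and is independent of $(Y,Z_a')$. Then $\det(Z_a-I)$ is a polynomial of degree $2n$ in $\eta$, with leading coefficient $\pm\det(W-\theta I)$. With probability $1-o(1)$, $\eta$ is at distance at least $1/N$ from every root. This proves (S5). ∎

## S3. The gap between typical and average counts

We prove Theorem 2. Let $\xi_0=\xi(\mathbf 0)$ be the normalized divergence at the origin. Since $\langle\xi_0\rangle=0$, Jensen's inequality gives, for every $\eta>0$,
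$$
\langle\ln(1+\mathcal N)\rangle\le\ln\big\langle(1+\mathcal N)e^{-\eta N\xi_0}\big\rangle. \tag{S6}
$$
The term $1$ has rate $\eta^2\gamma\tau/2$, which is below $\Sigma_{\rm tot}$ for small $\eta$. We treat the term $\mathcal N$ by the one-point Kac–Rice formula.

At a single point, $\mathbf G(\mathbf x)$, $\xi(\mathbf x)$ and $Z$ are independent. Condition on $\mathbf G(\mathbf x)=\mathbf x$ and $\xi(\mathbf x)=t$, and put $u=|\mathbf x|^2$. By (12), $\xi_0$ then has mean
$$
m(u,t)=R(u)\Big[\frac u{K(0)}+\frac t{\gamma\tau}\Big]
$$
and variance at most $(\gamma\tau+o(1))/N$. The error in the mean is $O((1+|t|)/N)$ uniformly in $u$, because $u^j\Gamma_V^{(l)}(u)$ is bounded for $j\le l\le4$.

By (ii), (S2) and (S4), the $L^2$ norm of $\det(Z+(t-1)I)$ is at most $e^{N\phi(t)+o(N)}$, uniformly in $t$. Apply Cauchy–Schwarz to separate the determinant from $e^{-\eta N\xi_0}$. Then (14) and Laplace's method give
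$$
\limsup_N\frac1N\ln\big\langle\mathcal Ne^{-\eta N\xi_0}\big\rangle\le\Sigma_{\rm tot}+\eta^2\gamma\tau+\sup_{u>0,\,t}\Big[h\Big(\frac u{K(0)}\Big)-\frac{(t+\tau)^2}{2\gamma\tau(1+\tau)}-\eta\,m(u,t)\Big].
$$

At $\eta=0$ the supremum is zero, and it is attained only at $u=K(0)$, $t=-\tau$. At that point
$$
m=R(K(0))\,(1-1/\gamma)>0.
$$
Since $|m|\le C(1+|t|)$, the maximizers converge to this point as $\eta\to0$. The right-hand side is therefore at most $\Sigma_{\rm tot}-c\eta$ for small $\eta$. With (S6), this proves Theorem 2. ∎

## S4. Unequal relaxation rates

The supplement of [1] also allows $\mathbf G(\mathbf x)=M\mathbf x$, where $M$ is diagonal with limiting law $\nu$, here supported in a compact subset of $(0,\infty)$. The algebra above extends to this case. The conclusion is conditional on the analogue of Sec. S1.2 for the matrices $Z_a-M$. That rigidity is taken for granted in [1], and we do not prove it.

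The RS overlaps are now $\mathbf x_a\cdot M^j\mathbf x_b=q_j+\Delta_j\delta_{ab}$ for $j=0,1,2$, and $s$, $K_*$, $r$ are evaluated at $\Delta_0$. The operator $\mathcal C$ is unchanged, and the system (13) is solved by
$$
\mathbf p_a=\frac{M\bar{\mathbf x}}{s+nK_*}+\frac{(M-nrB)\mathbf u_a}{s},\qquad B=\frac{\beta+\Delta_1/s}{1+nr\Delta_0/s}.
$$
Consequently (17) changes in three ways:

* In the bracket, $y$ becomes $\Delta_1/s$, and $r_n=(1-n)r/(1+nr\Delta_0/s)$.
* The function $\phi$ becomes $\phi_\nu-\int\ln\mu\,d\nu(\mu)$, where $N\phi_\nu(\xi)$ is the limiting log-determinant of $Z_a+\xi I-M$.
* The function $-h$ becomes the Cramér rate function of $(\mathbf g\cdot M^{j-2}\mathbf g)_{j=0,1,2}$, with $\mathbf g\sim\mathcal N(0,I/N)$. It is evaluated at $(\Delta_j/s)_j$ and at $\big((\Delta_j+nq_j)/(s+nK_*)\big)_j$.

This rate function is convex and vanishes at the mean $(I_2,I_1,1)$, where $I_j=\int\mu^{-j}d\nu(\mu)$. Stationarity in the $q_j$ selects that point. Hence $\Delta_0=I_2\,s(\Delta_0)$ and
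$$
\hat\Xi=\phi_\nu(\xi)-\int\ln\mu\,d\nu(\mu)-\frac{rI_1^2}{2}-\frac{(\xi+rI_1)^2}{2(R(0)-r)},
$$
which is the expression obtained in [1, Sec. S1].

## References

[1] B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324 (2026).

[2] R. M. May, Will a large complex system be stable?, *Nature* 238, 413 (1972).

[3] Y. V. Fyodorov and B. A. Khoruzhenko, Nonlinear analogue of the May–Wigner instability transition, *PNAS* 113, 6827 (2016).

[4] G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, Counting equilibria of large complex systems by instability index, *PNAS* 118 (2021); arXiv:2008.00690.

[5] B. Lacroix-A-Chez-Toine and Y. V. Fyodorov, Counting equilibria in a random non-gradient dynamics with heterogeneous relaxation rates, *J. Phys. A* 55 (2022); arXiv:2112.11250.

[6] V. Ros, G. Ben Arous, G. Biroli and C. Cammarota, Complex energy landscapes in spiked-tensor and simple glassy models, *Phys. Rev. X* 9, 011003 (2019).

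[7] P. Kivimae, Concentration of equilibria and relative instability in disordered non-relaxational dynamics, arXiv:2212.11452.

[8] J. Touboul, On the number of equilibria of random recurrent neural networks, arXiv:2612.43803.

[9] T. Morita, Statistical mechanics of quenched solid solutions with application to magnetically dilute alloys, *J. Math. Phys.* 5, 1401 (1964).

[10] X. Garcia, On the number of equilibria with a given number of unstable directions, arXiv:1709.04021.

[11] F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy*, American Mathematical Society (2000), Chapter 5.

[12] G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, *Probab. Theory Relat. Fields* 108, 517 (1997).

[13] G. Ben Arous and O. Zeitouni, Large deviations from the circular law, *ESAIM Probab. Stat.* 2, 123 (1998).

[14] M. Bouali, Elliptic Ginibre ensembles under half-plane and index constraints, arXiv:2612.41464.

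[15] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley (2009).

[16] T. Tao and V. Vu, Random matrices: universality of local spectral statistics of non-Hermitian matrices, *Ann. Probab.* 43, 782 (2015).
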